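# Moving Least Squares with a Fixed Number of Random Neighbors: Exact Tails and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ random points, Moving Least Squares (MLS) with a bandwidth proportional to the fill distance uses about $\log n$ samples in each fit. We ask what it costs to use instead the distance to the $K$-th nearest sample, with $K$ fixed. We determine the cost exactly in every dimension $d\ge2$ and every degree $\ell\ge1$, for a range that contains all $K\ge 2\dim\Pi_\ell^d$. The error has a power tail with exponent exactly $\tau=(K-d)/\ell$. The rate $n^{-(\ell+1)/d}$ holds in $r$-th mean if and only if $r<\tau$, and the uniform error has exact order $n^{-(\ell+1)/d+1/\tau}$. Derivatives of the local polynomial have the same tail exponent. Derivatives of the MLS function have a strictly smaller one, which we also compute, and they can diverge uniformly while the former converge. The main step is a sharp lower-tail estimate for the local moment matrix, which we derive from an inverse form of the Remez inequality.

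## 1 Introduction

MLS and Local Polynomial Regression (LPR) solve the same weighted least-squares problem at each point, but they estimate derivatives differently. LPR differentiates the fitted polynomial. MLS differentiates the function obtained by moving the fit, so the weights are differentiated too. On quasi-uniform data, fits of degree $k-1$ approximate derivatives of order $m$ with error $O(h^{k-m})$ in either case, where $h$ is the fill distance [11, 12, 13].

Random samples are not quasi-uniform. Tapiro Moshe, Aizenbud and Sober [15] obtained the same order for derivatives of the MLS function, at a fixed point and with high probability. Their bandwidth is a multiple of the fill distance $h_n\asymp(\log n/n)^{1/d}$. Each window then holds about $\log n$ samples, and the local moment matrix concentrates around a positive definite matrix. The logarithm is not intrinsic to average errors: Krieg and Sonnleitner [9] showed that random points are optimal for a range of Sobolev approximation problems.

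In computations the bandwidth is often tied to the $K$-th nearest sample, as in LOESS [3] and in the recent MLS scheme of Hielscher, Pöschl and Wünsche [5]. For fixed $K$ the moment matrix does not concentrate, and the earlier results known to us are sufficient conditions. Write $\ell=k-1$ and $A=\dim\Pi_\ell^d$. Holzmann and Meister [7] prove second-moment bounds for unweighted fits when $K\ge2+(2D+1)A$, where $D=d\binom{d+\ell}{\ell-1}$; see also [16]. For quadratics in the plane this means $K\ge104$. Mourtada's small-ball theorem for covariance matrices [14], combined with the Remez inequality, gives a tail exponent that is a fraction of $K/\ell$ once $K$ is a large multiple of $\ell A$.

We ask exactly what is lost when the $\log n$ samples of [15] are cut down to $K$, and whether the two kinds of derivative lose the same amount. A codimension count suggests the tail exponent $K-A+1$, as for a Gaussian $K\times A$ matrix. For $\ell\ge2$ and $K\ge2A-d-1$ this guess is wrong. We show that a badly conditioned stencil then typically lies in a thin slab, and that the exponent is $(K-d)/\ell$, with no logarithmic correction. From this we obtain matching upper and lower bounds for pointwise tails, moments and uniform errors. They show that the two kinds of derivative converge uniformly at different polynomial rates.

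## 2 Preliminaries

Throughout, $d\ge2$, $k\ge2$, $\ell=k-1$, $A_j=\binom{d+j}{d}$ and $A=A_\ell$. The closed unit ball of $\mathbb R^d$ is $B$, and $|E|$ is the Lebesgue measure of $E$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed data of the problem, which include $K$. We write $Y_n\asymp_P a_n$ if $Y_n/a_n$ and $a_n/Y_n$ are both bounded in probability.

**Definition 1** (sampling model of [15]). The set $\Omega\subset\mathbb R^d$ is compact and satisfies an interior cone condition. The samples $x_1,\dots,x_n$ are i.i.d., with a density on $\Omega$ that lies between two positive constants. We observe $f(x_i)$ for some $f\in\mathcal C^k(\mathbb R^d)$.

In particular, $\mathbb P(x_1\in B(x,\rho))\asymp\rho^d$ for $x\in\Omega$ and $\rho\le2\operatorname{diam}\Omega$.

**Definition 2** (MLS with a local fill distance). Fix $K\ge A$, and let $h(x)$ be the distance from $x$ to its $K$-th nearest sample. Let
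$$\Phi(z)=(s^2-|z|^2)_+^\beta\,\phi(z),\qquad s>1,\quad\beta>k,\quad 0<\phi\in\mathcal C^k(\mathbb R^d).$$
With $\theta_i(x)=\Phi\big((x_i-x)/h(x)\big)$, put
$$p_x^*=\operatorname*{argmin}_{p\in\Pi_\ell^d}\sum_i\theta_i(x)\big(p(x_i)-f(x_i)\big)^2,\qquad S_n(x)=p_x^*(x).$$

This is the construction of [15] with the bandwidth rule of [5]. Almost surely every $A$ samples are unisolvent. Then $S_n$ is defined and continuous everywhere, and it is $\mathcal C^k$ off the hyperplanes that bisect pairs of samples. All derivatives and suprema are taken off these hyperplanes.

Let $Q$ be a differential operator with constant coefficients, order $m\le\ell$ and principal symbol $Q_m\ne0$. The two errors are
$$E^{\rm MLS}(x)=|QS_n(x)-Qf(x)|,\qquad E^{\rm LPR}(x)=|(Qp_x^*)(x)-Qf(x)|.$$
They coincide when $m=0$.

**Definition 3.** The *stability constant* of $Z=(z_1,\dots,z_K)\in B^K$ is
$$\sigma(Z)=\min\Big\{\max_i|p(z_i)|:\ p\in\Pi_\ell^d,\ \sup_B|p|=1\Big\}.$$

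Up to constants, $\sigma^2$ is the least eigenvalue of the moment matrix of $Z$. We use two classical results.

**Remez inequality** [2]. If $\mathcal D\subset\mathbb R^N$ is a convex body and $p\ne0$ has degree at most $j$, then
$$|\{x\in\mathcal D:|p(x)|\le\eta\sup\nolimits_{\mathcal D}|p|\}|\le4N\eta^{1/j}|\mathcal D|.$$

**Hilbert's theorem** [6]. The $SL_2$-invariants of binary forms of degree $\ell$ are generated by finitely many real homogeneous polynomials $J_i$ of degrees $k_i\ge1$. They all vanish at a nonzero form if and only if it has a root in $\mathbb{CP}^1$ of multiplicity greater than $\ell/2$.

## 3 Main Results

Set
$$\tau=\frac{K-d}{\ell},\qquad\gamma=1+\frac{2m}{\beta},\qquad\tau_0=\tau,\qquad\tau_m=\frac{\beta\tau+2}{\beta+2m}\quad(m\ge1).$$

**Theorem 1.** *Let $z_1,\dots,z_K$ be independent and uniform in $B$, and let $0<\varepsilon\le1/2$.*

*(a) If $K\ge2A-d-1$, then*
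$$\mathbb P(\sigma\le\varepsilon)\asymp\varepsilon^{\tau}.$$
*Conditionally on $\sigma\le\varepsilon$, all the points lie within $R\varepsilon^{1/\ell}$ of one hyperplane with probability at least $1-CR^{-c}$, for every $R\ge1$.*

*(b) If $A\le K\le2A-d-2$, then $\mathbb P(\sigma\le\varepsilon)\lesssim\varepsilon^{2(K-A+1)/\ell}\log^C(1/\varepsilon)$. For $\ell=2$ this exponent is exact.*

The proof is in Section 4. For linear and quadratic fits, the theorem gives the exponent for every $K\ge A$. For quadratic fits it differs from $\tau$ as soon as $K<2A-d-2$.

In the remaining results we assume $K\ge\max\{2A-d-1,\,d+2\}$. Then $\tau>1$, and $\tau_m<\tau$ for $m\ge1$. We call $\hat x$ *nondegenerate* if it is interior to $\Omega$ and some derivative of $f$ of order $k$ is nonzero there.

**Theorem 2.** *There is $n_0$ such that, for all $n\ge n_0$, $x\in\Omega$ and $T\ge1$,*
$$\mathbb P\big(E^{\rm MLS}(x)>Tn^{-(k-m)/d}\big)\lesssim T^{-\tau_m},\qquad\mathbb P\big(E^{\rm LPR}(x)>Tn^{-(k-m)/d}\big)\lesssim T^{-\tau}.$$
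*For $x$ in a neighborhood of a nondegenerate point and all large $n$, the reverse inequalities hold for all $T\ge1$.*

The proof is in Section 5. Integrating in $T$ and $x$ gives the following.

**Corollary 1.** *Suppose that a nondegenerate point exists and $n$ is large. Then $\mathbb E\int_\Omega(E^{\rm MLS})^r\asymp n^{-r(k-m)/d}$ for $0<r<\tau_m$, and this expectation is infinite for $r\ge\tau_m$. The same holds for $E^{\rm LPR}$ with $\tau$ in place of $\tau_m$.*

**Theorem 3.** *If a nondegenerate point exists, then*
$$\sup_\Omega E^{\rm MLS}\asymp_P n^{-\frac{k-m}{d}+\frac{\gamma}{\tau}},\qquad\sup_\Omega E^{\rm LPR}\asymp_P n^{-\frac{k-m}{d}+\frac1\tau}.$$

The proof is in Section 6. As an example, take quadratic fits in the plane, $\beta=4$ and $Q=\Delta$. With $K=12$, the uniform error has order $n^{-3/10}$ for LPR and $n^{-1/10}$ for MLS. With $K=9$, the LPR error decays like $n^{-3/14}$, while the MLS error grows like $n^{1/14}$.

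## 4 From ill-conditioned stencils to thin slabs

The upper bound rests on two facts. A polynomial with a large sublevel set is small on a slab (Lemma 1). The polynomial through $A-1$ random points is rarely small on a slab (Lemma 3). We assume $\ell\ge2$ in Lemmas 1–4 and put $L=A-d-1$.

Let $\mathcal H_j$ be the space of real forms of degree $j$ on $\mathbb R^{d+1}$, and let $\mathbb B$ be the unit ball there. For any form, $\|\cdot\|$ is the supremum norm on the unit ball of its variables. We identify $z\in B$ with $\xi=(1,z)/2\in\mathbb B$. This identifies $\Pi_\ell^d$ with $\mathcal H_\ell$, with equivalent norms. If $z$ is uniform in $B$ and $E\subset\mathbb B$ is star-shaped about the origin, then
$$\mathbb P(\xi\in E)\lesssim|E|.\tag{1}$$

For a unit vector $\nu$ and $0<t\le1$, let $\|P\|_{\nu,t}$ be the supremum of $|P|$ on the slab $\{\xi\in\mathbb B:|\langle\xi,\nu\rangle|\le t\}$. Take orthonormal coordinates $(u,y)\in\mathbb R^d\times\mathbb R$ with $y=\langle\xi,\nu\rangle$. Rescaling $y$ and using the equivalence of norms gives
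$$\|P\|_{\nu,t}\asymp\max_j\|c_j\|\,t^{\ell-j}\qquad\text{for }P=\sum_{j=0}^\ell c_j(u)\,y^{\ell-j}.\tag{2}$$
Define
$$V(P,\varepsilon)=|\{\xi\in\mathbb B:|P(\xi)|\le\varepsilon\}|,\qquad W(P,\varepsilon)=\sup_{\nu,\ 0<t\le1}t\Big(\frac{\varepsilon}{\varepsilon+\|P\|_{\nu,t}}\Big)^{2/\ell}.$$

For $\|P\|=1$, the Remez inequality gives $V\lesssim\varepsilon^{1/\ell}$. The next lemma says that only slabs prevent this exponent from being doubled.

**Lemma 1** (inverse Remez inequality). *If $P\in\mathcal H_\ell$, $\|P\|=1$ and $0<\varepsilon\le1/2$, then $V(P,\varepsilon)\lesssim W(P,\varepsilon)\log(1/\varepsilon)$.*

**Remark 1.** For one fixed $P$ and $\varepsilon\to0$, statements of this kind belong to the theory of multiplier ideals [10]. We need uniformity in $P$. Comparing invariants with the minimal norm on an orbit is an idea from Kempf–Ness theory [8], used in harmonic analysis by Gressman [4].

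*Proof.* **Step 1: perturbation.** The forms with a linear factor make up a set of dimension at most $d+A_{\ell-1}<A$, so a fixed nonzero polynomial $\Psi$ on $\mathcal H_\ell$ vanishes on them. Let $\tilde P$ maximize $|\Psi|$ subject to $\|\tilde P-P\|\le\varepsilon$. By the equivalence of norms, $|\nabla\Psi|\lesssim|\Psi(\tilde P)|/\varepsilon$ within distance $2\varepsilon$ of $P$. Hence $\tilde P$ is at distance $\gtrsim\varepsilon$ from every form with a linear factor.

If $\pi$ is the orthogonal projection onto $\nu^\perp$, then $\tilde P-\tilde P\circ\pi$ has a linear factor. So $\|\tilde P\circ\pi\|\gtrsim\varepsilon$, and therefore
$$\|\tilde P\|_{\nu,t}\gtrsim\varepsilon+\|P\|_{\nu,t}\qquad\text{for all }\nu,t.\tag{3}$$
Choose coordinates $(u,y)$ in which $|\tilde P(0,1)|=\|\tilde P\|\in[\frac12,\frac32]$.

**Step 2: invariants.** For $G\in\mathcal H_\ell$, a linear function $\lambda$ on $\mathbb R^d$ and $t>0$, put
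$$G_{\lambda,t}(u,y)=t^{-\ell/2}G(u,\lambda(u)+ty),\qquad\Theta(G)=\inf_{\lambda,t}\|G_{\lambda,t}\|.$$
These substitutions form a group. For fixed $u$, regard $G(u,\cdot)$ as a dehomogenized binary form of degree $\ell$. The substitutions act on it through $SL_2$, so they do not change the polynomial $J_i[G](u):=J_i(G(u,\cdot))$. Since $G(cu,y)=c^{\ell/2}G_{0,1/c}(u,y)$ for $c>0$, this polynomial is homogeneous of degree $k_i\ell/2$. We claim that
$$\Theta(G)\lesssim\mathcal J(G):=\max_i\|J_i[G]\|^{1/k_i}.\tag{4}$$

Both sides are invariant and homogeneous of degree one. If (4) failed, there would be forms $G_n$ with $\Theta(G_n)=1$, $\|G_n\|\le2$ and $\mathcal J(G_n)\to0$. A limit point $G$ has $\mathcal J(G)=0$, and $\|G_{\lambda,t}\|\ge1$ for all $\lambda,t$.

By Hilbert's theorem, for generic $u$ the form $G(u,\cdot)$ has a root of multiplicity greater than $\ell/2$. For generic $u$, the root at infinity has multiplicity $\ell-\deg_yG$, and each finite root has the multiplicity of an irreducible factor of $G$ that involves $y$. If $\deg_yG<\ell/2$, then $G_{0,t}\to0$ as $t\to\infty$. Otherwise such a factor has multiplicity greater than $\ell/2$. It must then be linear, say $y-\lambda(u)$, and $G_{\lambda,t}\to0$ as $t\to0$. Both cases are contradictions, which proves (4).

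**Step 3: the sublevel set.** Choose $i$ attaining $\mathcal J(\tilde P)$, and put
$$\vartheta=(\varepsilon/\mathcal J(\tilde P))^{2/\ell},\qquad\chi(u)=\big(|J_i[\tilde P](u)|/\|J_i[\tilde P]\|\big)^{2/(k_i\ell)}.$$
Step 4 shows that $\mathcal J(\tilde P)>0$. If $|\tilde P(u,\cdot)|\le2\varepsilon$ on an interval of length $t$, invariance gives $|J_i[\tilde P](u)|\lesssim(\varepsilon t^{-\ell/2})^{k_i}$. This says that $t\lesssim\vartheta/\chi(u)$. The set $\{y:|\tilde P(u,y)|\le2\varepsilon\}$ consists of at most $\ell$ intervals. By the Remez inequality, $|\{|u|\le1:\chi(u)\le a\}|\lesssim a$. Since $\vartheta\gtrsim\varepsilon^{2/\ell}$, we obtain
$$V(P,\varepsilon)\lesssim\int_{|u|\le1}\min\{1,\vartheta/\chi(u)\}\,du\lesssim\vartheta\log(1/\varepsilon).$$

**Step 4: the slab.** In computing $\Theta(\tilde P)$ we may assume $\|\tilde P_{\lambda,t}\|\le\|\tilde P\|$. Evaluation at $(0,1)$ then gives $t\le1$. Evaluation at $(u,0)$ gives $|\tilde P(u,\lambda(u))|\le3/2$ for $|u|\le1$. The coefficients of $\tilde P(u,\cdot)$ are bounded, and the leading one has modulus at least $1/2$, so $\|\lambda\|\lesssim1$.

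Let $\nu$ be normal to the graph of $\lambda$. The corresponding slab of half-width $t$ lies in the image of a bounded set under $(u,y)\mapsto(u,\lambda(u)+ty)$. With (3), this gives
$$\varepsilon+\|P\|_{\nu,t}\lesssim t^{\ell/2}\|\tilde P_{\lambda,t}\|.$$
Hence $\Theta(\tilde P)\gtrsim\varepsilon W^{-\ell/2}>0$, and (4) yields $\vartheta\lesssim W$. ∎

The next lemma is the pivoting argument behind discrete Leja points [1].

**Lemma 2.** *Let $U_2\subset\dots\subset U_\ell$ be spaces of functions on a set of $A-1$ points, with $\dim U_j\le A_{j-1}$. The points can be ordered so that, for each $j$ and $g\in U_j$, the maximum of $|g|$ is at most $2^A$ times its maximum over the first $A_{j-1}$ points.*

*Proof.* Refine the chain so that it starts at $\{0\}$ and the dimension grows by one at each step. Suppose that restriction to the first $i$ points is bijective on the $i$-dimensional space, and that the inequality holds there with constant $2^i-1$. The next space is obtained by adjoining some $g_0\ne0$ that vanishes at those points. Let the next point maximize $|g_0|$. If $g=g_1+cg_0$, with $g_1$ in the previous space, is bounded by $1$ on the first $i+1$ points, then $|g_1|\le2^i-1$ and $|cg_0|\le2^i$ everywhere. ∎

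Let $q\in\mathcal H_\ell$ have norm one and vanish at $A-1$ independent uniform points $\xi_1,\dots,\xi_{A-1}$. Almost surely it is unique up to sign.

**Lemma 3.** *For $0<t\le1$ and $b\ge1$,*
$$\mathbb P\Big(\min_\nu\|q\|_{\nu,t}\le bt^\ell\Big)\lesssim(tb^{2/\ell})^L\log^C(2/t).$$

*Proof.* The sphere has a $t/2$-net of $O(t^{-d})$ points. It therefore suffices to show, for fixed $\nu$, that the event $\|q\|_{\nu,t/2}\le bt^\ell$ has probability $\lesssim t^{A-1}b^{2L/\ell}\log^C(2/t)$. Expand $q$ as in (2) and renormalize it so that $\max_j\|c_j\|=1$. After multiplying $b$ by a constant, the event implies
$$\|c_j\|\le bt^j\qquad(0\le j\le\ell).\tag{5}$$

**A slab containing all the points.** Let $\rho=\max_{j\ge1}\|c_j\|^{1/j}$, attained at $j_0$. Every point satisfies $|y|\le2\rho$. This is trivial if $\rho=1$. Otherwise $|c_0|=1$, and it is the usual bound on the roots of a monic polynomial. By (1), the case $\rho\le2t$ has probability $\lesssim t^{A-1}$.

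In the other case, fix $j_0$ and the power of two $a\ge2$ with $at\le\rho<2at$. There are $O(\log(2/t))$ choices. All the points lie in $\Sigma=\{\xi\in\mathbb B:|y|\le4at\}$. Write $b=a^\kappa$. By (5), $\kappa\ge j_0$.

**Constraints of lower degree.** For $2\le j\le\ell$, let
$$g_j=\sum_{i<j}c_i(u)y^{j-i}\in U_j:=y\,\mathcal H_{j-1}.$$
At each of the points, $|g_j|\le(\ell+1)bt^j$. If $|y|\le t$, this follows directly from (5). If $|y|>t$, the equation $q=0$ gives $g_j=-\sum_{i\ge j}c_iy^{j-i}$, and (5) applies again.

Let $j>j_0$. Let $\mathcal G_j$ consist of the $g\in U_j$ whose coefficient of $y^{j-j_0}$ has norm at least $(at)^{j_0}$, so that $g_j\in\mathcal G_j$. Take any $g\in\mathcal G_j$ and $t\le r\le4at$. On the cylinder $\{|u|\le1,\ |y|\le r\}$, the polynomial $g/y$ has supremum $\gtrsim(at)^{j_0}r^{j-1-j_0}\gtrsim at\,r^{j-2}$. By the Remez inequality, the part of $\{\xi\in\mathbb B:|g|\le Cbt^j\}$ where $r/2<|y|\le r$ has measure
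$$\lesssim r\Big(\frac{bt^j}{at\,r^{j-1}}\Big)^{1/(j-1)}=t\,a^{(\kappa-1)/(j-1)}.$$
Summing over dyadic $r$ and adding the slab $|y|\le t$ gives
$$|\Sigma\cap\{|g|\le Cbt^j\}|\lesssim t\,a^{(\kappa-1)/(j-1)}\log(2/t).\tag{6}$$

**Revealing the points in order.** The points lie on an affine hyperplane that avoids the origin, and on it the spaces $U_j$ are nested. At the cost of a factor $(A-1)!$, we may assume that the points are ordered as in Lemma 2.

For $2\le j\le j_0$, put $E_j=\Sigma$. For $j>j_0$, consider all $g\in\mathcal G_j$ with $|g|\le(\ell+1)bt^j$ at the first $A_{j-1}$ points. Let $E_j$ be the subset of $\Sigma$ on which all these $g$ satisfy $|g|\le2^A(\ell+1)bt^j$. If there is no such $g$, let $E_j$ be empty.

The set $E_j$ is star-shaped and depends, semialgebraically, only on the first $A_{j-1}$ points. On our event it contains all the points. By (6), the bound $|\Sigma|\lesssim at$ and the inequality $\kappa\ge j_0$,
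$$|E_j|\lesssim t\,a^{\min\{1,(\kappa-1)/(j-1)\}}\log(2/t).$$
We require $\xi_i\in\Sigma$ for $i\le d+1$, and $\xi_i\in E_j$ for $A_{j-1}<i\le\min\{A_j,A-1\}$. Integrating from the last point to the first and using (1), the probability is $\lesssim t^{A-1}a^{\Gamma}\log^C(2/t)$, where
$$\Gamma=d+1+\sum_{j=2}^\ell(A_j-A_{j-1})\min\Big\{1,\frac{\kappa-1}{j-1}\Big\}\le\frac{2L}{\ell}\,\kappa.\tag{7}$$
The inequality in (7) is proved in Appendix A. It gives $a^\Gamma\le b^{2L/\ell}$. ∎

**Lemma 4.** *Let $0<\varepsilon\le1/2$ and fix $t_0>0$.*

*(a) $\mathbb E\,V(q,\varepsilon)^L\lesssim\varepsilon^{2L/\ell}\log^C(1/\varepsilon)$.*

*(b) If $\|P\|=1$ and $\{\xi\in\mathbb B:|P|\le\varepsilon\}$ lies in no slab $\{|\langle\xi,\nu\rangle|\le t_0\}$, then $V(P,\varepsilon)\lesssim\varepsilon^{1/(\ell-1)}\log(1/\varepsilon)$.*

*Proof.* By Lemma 1 it suffices to bound $W$.

(a) Values $t\le\varepsilon$ contribute at most $\varepsilon\le\varepsilon^{2/\ell}$ to $W$. The other values may be rounded down to powers of two. For each of these, let $b\ge1$ be the least power of two with $\min_\nu\|q\|_{\nu,t}\le bt^\ell$. Since $\|q\|_{\nu,t}\gtrsim t^\ell$ by (2), this value of $t$ contributes $\lesssim\varepsilon^{2/\ell}/(tb^{2/\ell})$. There are $O(\log^2(1/\varepsilon))$ possible pairs $(t,b)$, and Lemma 3 applies to each.

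(b) Fix $\nu$ and $t$. By (2), $\|c_j\|\lesssim t^{1-\ell}\|P\|_{\nu,t}$ for $j\ge1$. Evaluating $P$ at a point of the sublevel set with $|y|>t_0$ gives $|c_0|\lesssim\varepsilon+t^{1-\ell}\|P\|_{\nu,t}$. As $\|P\|=1$, it follows that $t^{\ell-1}\lesssim\varepsilon+\|P\|_{\nu,t}$. Since $2/\ell\ge1/(\ell-1)$, we get $W\lesssim\varepsilon^{1/(\ell-1)}$. ∎

*Proof of Theorem 1.* We may assume that $\varepsilon$ is small.

**Lower bounds.** With probability $\gtrsim w^{K-d}$, the first $d$ points lie in $B/2$ and the others lie within $w$ of the hyperplane through them. The $\ell$-th power of the signed distance to this hyperplane shows that $\sigma\le w^\ell$. This gives the lower bound in (a).

For $\ell=2$, there are $A-1$ points on the sphere $|z|=1/2$ at which only multiples of $|z|^2-1/4$ vanish. With positive probability the first $A-1$ points are close to these. The sublevel set of $q$ in $B$ then has measure $\gtrsim\varepsilon$. Hence $\mathbb P(\sigma\le\varepsilon)\gtrsim\varepsilon^{K-A+1}$.

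**Reduction to $q$.** Choose $A$ of the points whose Vandermonde determinant has maximal modulus. Their Lagrange forms are bounded by $1$ at all $K$ points. If $\sigma\le\varepsilon$, Lagrange's formula shows that one of these forms has norm $\gtrsim1/\varepsilon$. So for some $A-1$ of the points, the unit form vanishing on them is at most $C\varepsilon$ at all the others. By (1),
$$\mathbb P(\sigma\le\varepsilon)\lesssim\mathbb E\,V(q,C\varepsilon)^{K-A+1}.\tag{8}$$
In case (b) we have $K-A+1\le L$, and Lemma 4(a) with Jensen's inequality finishes the proof.

**Stencils that are not flat.** Now let $K\ge2A-d-1$. Fix a simplex $\Delta_0$ such that the set $\mathcal P$ of points with barycentric coordinates in $[-1,1]$ lies in $B/2$. Write $\Delta=(z_1,\dots,z_{d+1})$, and let $\mathcal U$ be a small neighborhood of $\Delta_0$. We claim that, for some $\tau'>\tau$,
$$\mathbb P(\sigma\le\varepsilon,\ \Delta\in\mathcal U)\lesssim\varepsilon^{\tau'}.\tag{9}$$
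For $\ell=1$ the event is empty when $\varepsilon$ is small. For $\ell\ge2$, write $K-A+1=L+e$, so that $e\ge1$ and $\tau=(2L+e)/\ell$. On the event, the sublevel set in (8) contains the vertices of $\Delta$, so Lemma 4(b) applies to it. The two parts of that lemma give the bound $\varepsilon^{2L/\ell+e/(\ell-1)}\log^C(1/\varepsilon)$, which proves (9).

**General stencils.** Let $T_\Delta$ be the affine map taking $\Delta_0$ to $\Delta$, and let $w(\Delta)$ be the least singular value of its linear part. For $Y\in\mathcal P^{K-d-1}$, put $\sigma_0(Y)=\sigma(\Delta_0,Y)$. For $\Delta\in\mathcal U$ we have $\sigma(\Delta,T_\Delta Y)\asymp\sigma_0(Y)$. So (9) and Fubini's theorem give
$$|\{Y:\sigma_0(Y)\le\varepsilon\}|\lesssim\varepsilon^{\tau'}.\tag{10}$$

Relabel an arbitrary stencil so that $\Delta$ has maximal volume. By Cramer's rule, the stencil is $(\Delta,T_\Delta Y)$ with $Y\in\mathcal P^{K-d-1}$. It lies within $Cw(\Delta)$ of a hyperplane. Since $T_\Delta^{-1}B\subset B(0,C/w(\Delta))$, we have
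$$\sigma\gtrsim w(\Delta)^\ell\sigma_0(Y).$$
The Jacobian of this parametrization is $|\det T_\Delta|^{K-d-1}\lesssim w(\Delta)^{K-d-1}$. Also $|\{\Delta:w(\Delta)\le\eta\}|\lesssim\eta$, because some vertex must lie within $C\eta$ of the hyperplane through the others. Integrating first in $\Delta$ gives
$$\mathbb P(\sigma\le\varepsilon)\lesssim\int\big(\varepsilon/\sigma_0(Y)\big)^{(K-d)/\ell}\,dY\lesssim\varepsilon^\tau,$$
where the integral converges by (10). If also $w(\Delta)\ge R\varepsilon^{1/\ell}$, then $\sigma_0\lesssim R^{-\ell}$, and (10) gains a factor $R^{-\ell(\tau'-\tau)}$. Together with the lower bound, this proves the conditional statement. ∎

**Remark 2.** For $\ell\ge3$ and $K<2A-d-2$ we have not determined the exponent. It is not always $\min\{\tau,K-A+1\}$. Take $d=2$, $\ell=21$, $A=253$ and $K=265$, so that this minimum exceeds $12.5$. With probability $\gtrsim\varepsilon^{12}$, eighteen further points lie within $\varepsilon^{1/3}$ of $z_1$. Some nonzero polynomial vanishes to order three at $z_1$ and vanishes at the other $246$ points, since these are $252$ linear conditions. Hence $\sigma\lesssim\varepsilon$ on this event.

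## 5 Proof of Theorem 2

We state two deterministic lemmas, deduce the theorem from them, and then prove them.

Fix $x$ and write $h=h(x)$. Let $\sigma(x)$ be the stability constant of the $K$ nearest samples, rescaled from $B(x,h)$ to $B$. The number $\omega_i=s^2-|x_i-x|^2/h^2$ measures how far $x_i$ is from the edge of the window. Let $M$ be the number of positive $\omega_i$, and let $\omega$ be the least of them.

**Lemma 5.** *With $\sigma=\sigma(x)$,*
$$E^{\rm LPR}(x)\lesssim Mh^{k-m}\sigma^{-1},\qquad E^{\rm MLS}(x)\lesssim M^{m+1}h^{k-m}\sigma^{-1}\max\{\omega,\sigma^{2/\beta}\}^{-m}.$$

The second lemma shows that flat stencils attain these bounds. In it, $S$ and $p_0^*$ are built as in Definition 2 from nodes $z_i$ and values $g_i$.

**Lemma 6.** *Let $F\ne0$ be a form of degree $k$ on $\mathbb R^d$. There are $\eta,R_0,w_0>0$ such that the following holds for $0<w\le w_0$, $\delta=w^{2\ell/\beta}$, $|\alpha|\le m$, and all values with $|g_i-F(z_i)|\le\eta$.*

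*(a) On a set $\mathcal Z_w\subset B(0,R_0)^K$ of measure $\gtrsim w^{K-d}$,*
$$|Q_m(\partial)p_0^*(0)|\gtrsim w^{-\ell},\qquad|\partial^\alpha p_0^*(0)|\lesssim w^{-\ell}.$$

*(b) If $m\ge1$, then on a set $\mathcal Z_w'\subset B(0,R_0)^{K+1}$ of measure $\gtrsim w^{K-d}\delta$,*
$$|Q_m(\partial)S(0)|\gtrsim w^{-\ell\gamma},\qquad|\partial^\alpha S(0)|\lesssim w^{-\ell\gamma},\qquad0<s^2|z_A|^2-|z_{K+1}|^2\lesssim\delta.$$

*In both cases $s\,h(0)<R_0$.*

*Proof of Theorem 2.* **Upper bounds.** Let $R\in\{1,2,4,\dots\}$ be minimal with $h(x)\le\rho:=Rn^{-1/d}$. We take a union bound over $R$ and over the index set $I$ of the $K$ nearest samples. Let $\sigma_I$ be the stability constant of the points $(x_i-x)/(2\rho)$, $i\in I$. Then $\sigma(x)\ge\sigma_I$. Theorem 1 and the upper bound on the density give
$$\mathbb P\big(x_i\in B(x,2\rho)\text{ for all }i\in I,\ \sigma_I\le\varepsilon\big)\lesssim\rho^{dK}\varepsilon^\tau\qquad(\varepsilon>0).\tag{11}$$

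Remove the samples in $I$, and possibly one more with a fixed index. Let $M'$ count the remaining samples in $B(x,(s+1)\rho)$. For $R\ge2$, let $\mathcal O$ be the event that none of them lies in $B(x,\rho/4)$. For $R=1$, let $\mathcal O$ be the sure event. Binomial moment bounds and the Cauchy–Schwarz inequality give, for fixed $a>0$,
$$\mathbb E\big[(K+1+M')^a\mathbf 1_{\mathcal O}\big]\lesssim R^{ad}e^{-cR^d}.\tag{12}$$
For the correct $R$ and $I$, the event $\mathcal O$ occurs and $M\le K+1+M'$. Condition on the remaining samples, and apply Lemma 5, then (11), then (12). This gives
$$\mathbb P\big(E^{\rm LPR}(x)>Tn^{-(k-m)/d}\big)\lesssim\sum_Rn^K\rho^{dK}R^Ce^{-cR^d}\,T^{-\tau}\lesssim T^{-\tau}.$$

The same argument bounds $E^{\rm MLS}$ when $m=0$ or $\omega\ge s^2-1$. Otherwise $m\ge1$ and $\omega=\omega_j$ for some $j\notin I$, and we include $j$ in the union bound. Given the samples in $I$, and with $h=\max_{i\in I}|x_i-x|$, the event $0<\omega_j\le v$ has probability $\lesssim v\rho^d$. For $T'>0$, the inequality
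$$\sigma_I^{-1}\max\{\omega_j,\sigma_I^{2/\beta}\}^{-m}>T'$$
forces $\sigma_I<\varepsilon_0:=T'^{-1/\gamma}$ and $\omega_j<(\sigma_IT')^{-1/m}$. Since $\tau>1/m$, the bound (11) is replaced by
$$\rho^{d(K+1)}\sum_{\varepsilon=\varepsilon_0,\,\varepsilon_0/2,\dots}\varepsilon^\tau(\varepsilon T')^{-1/m}\lesssim\rho^{d(K+1)}\varepsilon_0^{\tau+2/\beta}=\rho^{d(K+1)}T'^{-\tau_m}.$$
There are at most $n^{K+1}$ pairs $(I,j)$. Using (12) as before gives the bound $T^{-\tau_m}$.

**Lower bounds.** Let $F$ be the Taylor term of degree $k$ of $f$ at a nondegenerate point $\hat x$. Subtract from $f$ its Taylor polynomial of degree $\ell$ at $x$, which changes neither error. Put $z_i=n^{1/d}(x_i-x)$ and multiply the values by $n^{k/d}$. For $x$ near $\hat x$ and large $n$, the resulting values at nodes in $B(0,R_0)$ are within $\eta$ of $F(z_i)$. Under this scaling, the lower-order terms of $Q$ acquire a factor $O(n^{-1/d})$ relative to the principal part. By the upper bounds in Lemma 6, they are negligible.

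Consider the event that exactly $K+1$ nodes lie in $B(0,R_0)$ and that, in some order, they form an element of $\mathcal Z_w'$. Its probability is
$$\gtrsim\binom n{K+1}n^{-K-1}|\mathcal Z_w'|\,(1-C/n)^n\gtrsim w^{K-d}\delta=(w^{\ell\gamma})^{\tau_m}.$$
On this event $E^{\rm MLS}(x)\gtrsim w^{-\ell\gamma}n^{-(k-m)/d}$. Taking $w^{\ell\gamma}=c/T$ proves the lower bound for $m\ge1$. The set $\mathcal Z_w$ gives the lower bound for $E^{\rm LPR}$, and hence for $m=0$, in the same way. ∎

It remains to prove the two lemmas.

*Proof of Lemma 5.* Subtract the Taylor polynomial and rescale, so that $x=0$, $h=1$, and the active nodes $z_i$ carry values $|g_i|\lesssim1$. We must bound derivatives of $p_0^*$ and $S$ at $0$.

Let $\mathbf p$ be a column of polynomials forming an orthonormal basis for the quadratic form $\sum_i\theta_i(0)p(z_i)^2$. The $K$ nearest nodes have weights $\gtrsim1$, so the coefficients of $\mathbf p$ are $O(1/\sigma)$. Put $\bar\omega_i=\max\{\omega_i,\sigma^{2/\beta}\}$ and $\bar\omega=\max\{\omega,\sigma^{2/\beta}\}$. For active nodes,
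$$|\mathbf p(z_i)|\lesssim\min\{\omega_i^{-\beta/2},\sigma^{-1}\}=\bar\omega_i^{-\beta/2},\qquad|\partial^\alpha\theta_i(0)|\lesssim\omega_i^{\beta-|\alpha|}.$$
The second bound uses that, near $0$, the bandwidth is the distance to one fixed node of norm one. For the other nodes, these derivatives of $\theta_i$ vanish.

We have $S=\mathbf p^\top\mathscr G^{-1}\mathbf b$, where
$$\mathscr G(\zeta)=\sum_i\theta_i(\zeta)\mathbf p(z_i)\mathbf p(z_i)^\top,\qquad\mathbf b(\zeta)=\sum_i\theta_i(\zeta)g_i\mathbf p(z_i).$$
Here $\mathscr G(0)$ is the identity, and both $\partial^\alpha\mathscr G(0)$ and $\partial^\alpha\mathbf b(0)$ are $O(M\bar\omega^{-|\alpha|})$. Leibniz's rule and induction give $\partial^\alpha(\mathscr G^{-1}\mathbf b)(0)=O(M^{|\alpha|+1}\bar\omega^{-|\alpha|})$. Multiplying by $\mathbf p$ and undoing the scaling proves the MLS bound, since $h$ and $\bar\omega$ are bounded above. The LPR bound follows from $p_0^*=\mathbf p^\top\mathbf b(0)$. ∎

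*Proof of Lemma 6.* **A base configuration.** Since $d\ge2$, we can choose orthonormal coordinates $z=(z',z_d)$ with $F(z',0)\not\equiv0$ and $Q_m(0,1)\ne0$. Let $\mathbf v(z',y)$ be the column of monomials of degree at most $\ell$, and let $\mathbf e$ be the coordinate vector of $y^\ell$.

The polynomial $F(z',1)$ has degree $k$, so it is linearly independent of these monomials. By Cramer's rule, its interpolant at $A$ generic points $(\bar z_i',\bar y_i)$ has a coefficient $\bar c\ne0$ at $y^\ell$. Fix such points, with $\bar z_1',\dots,\bar z_d'$ affinely independent and $|\bar z_A'|$ strictly the largest. For $A<i\le K$, repeat the first point. Put $\bar z_i=(\bar z_i',1)$.

Choose $\bar z_{K+1}$ on the sphere of radius $s|\bar z_A|$, off the plane $z_d=1$, so that
$$Q_m(\bar z_{K+1}-s^2\bar z_A)\ne0.$$
This is possible because the cone over a sphere has interior points, so the nonzero form $Q_m$ cannot vanish on a whole sphere.

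**Nearby configurations.** Take $z_i=(z_i',\lambda(z_i')+wy_i)$ for $i\le K$, with $\lambda$ affine. The parameters $w,\lambda,z_i',y_i,z_{K+1},g_i$ will stay near their base values $0,1,\bar z_i',\bar y_i,\bar z_{K+1},F(\bar z_i)$. For $\zeta$ near $0$ we then have $h(\zeta)=|z_A-\zeta|$, the first $K$ weights are positive, and
$$\theta_{K+1}(\zeta)=\omega(\zeta)_+^\beta\,\phi_*(\zeta),\qquad\omega(\zeta)=s^2-\frac{|z_{K+1}-\zeta|^2}{|z_A-\zeta|^2},$$
with $\phi_*$ positive and $\mathcal C^k$. The vector
$$\psi(z)=w^\ell\,\mathbf v\big(z',(z_d-\lambda(z'))/w\big)$$
is polynomial in $(z,w,\lambda)$, and at the base values it equals $(z_d-1)^\ell\mathbf e$.

Put $\mathbf v_i=\mathbf v(z_i',y_i)$, $\mathscr G_0=\sum_{i\le K}\theta_i(\zeta)\mathbf v_i\mathbf v_i^\top$, $\mathbf b_0=\sum_{i\le K}\theta_i(\zeta)g_i\mathbf v_i$ and $\psi_*=\psi(z_{K+1})$. For $a\ge0$, define
$$H(z,\zeta,a)=\psi(z)^\top\big(\mathscr G_0+a^\beta\phi_*\psi_*\psi_*^\top\big)^{-1}\big(\mathbf b_0+a^\beta\phi_*w^\ell g_{K+1}\psi_*\big).$$
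The normal equations in the basis $w^{-\ell}\psi$ say that
$$w^\ell p_\zeta^*(z)=H\big(z,\zeta,\omega(\zeta)_+/\delta\big).$$
The derivatives of $H$ up to order $k$ depend continuously on the parameters, including at $w=0$. At the base values, the fit to the first $K$ points $(\bar z_i',\bar y_i)$ is an interpolant, so $\mathbf e^\top\mathscr G_0^{-1}\mathbf b_0=\bar c$. The Sherman–Morrison formula then gives
$$H(z,0,a)=\frac{\bar c\,(z_d-1)^\ell}{1+\varkappa a^\beta}\qquad\text{for some }\varkappa>0.\tag{13}$$

For (a), omit the last node, which amounts to setting $a=0$. The estimates follow from (13), the choice $Q_m(0,1)\ne0$, and continuity. To measure the set, keep $y_i=\bar y_i$ for $i\le d$. For fixed $z_i'$, the affine map from $(\lambda,y_{d+1},\dots,y_K)$ to the last coordinates of the $K$ nodes has Jacobian $\asymp w^{K-d}$.

For (b), the function $1/(1+\varkappa a^\beta)$ is not a polynomial. So its $m$-th derivative has no zero on some interval $[a_1,a_2]\subset(0,\infty)$. Require $\omega(0)\in[a_1\delta,a_2\delta]$. When the other parameters are close enough to their base values, this leaves a set of measure $\gtrsim\delta$ for $z_{K+1}$ near $\bar z_{K+1}$. The chain rule gives
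$$w^\ell\delta^{|\alpha|}\partial^\alpha S(0)=(\nabla\omega(0))^\alpha\,\partial_a^{|\alpha|}H\big(0,0,\omega(0)/\delta\big)+O(\delta).$$
At the base values $\nabla\omega(0)=2(\bar z_{K+1}-s^2\bar z_A)/|\bar z_A|^2$, so $|Q_m(\nabla\omega(0))|\gtrsim1$ nearby. Since $w^\ell\delta^m=w^{\ell\gamma}$, this proves (b). ∎

## 6 Uniform Error of the Approximation

The domain holds about $n$ disjoint stencils, so the flattest one should have $\sigma\approx n^{-1/\tau}$. At a fixed point, it is unlikely that a further sample also sits at the edge of the window. When the point moves, the edge sweeps across such a sample, and this extra cost in probability disappears. The proof makes both observations precise.

*Proof of Theorem 3.* **Upper bounds.** For each $R$, with $\rho=Rn^{-1/d}$, take a $\rho/4$-net of $\Omega$ with $O(n)$ points. Suppose that $x$ has scale $R$ in the sense of Section 5, and let $o$ be the nearest net point. Then $B(x,h(x))\subset B(o,2\rho)$, and the window of $x$ lies in $B(o,(s+1)\rho)$. If $R\ge2$, every sample in $B(o,\rho/4)$ is among the $K$ nearest to $x$.

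We may therefore use (11) and (12) with center $o$. Lemma 5 gives $E^{\rm MLS}(x)\lesssim M^{m+1}\rho^{k-m}\sigma(x)^{-\gamma}$. A union bound over $R$, $o$ and $I$ yields
$$\mathbb P\Big(\sup_\Omega E^{\rm MLS}>Tn^{-(k-m)/d}\Big)\lesssim nT^{-\tau/\gamma}.$$
The same bound holds for $E^{\rm LPR}$ with $1$ in place of $\gamma$.

**Lower bounds.** Let $m\ge1$. Consider the pairs $(\zeta,Z)$ with $\zeta\in B$ such that the translate $Z-\zeta$ belongs to $\mathcal Z_w'$. They form a set of measure $\gtrsim w^{K-d}\delta$. For fixed $Z$, the admissible $\zeta$ satisfy
$$0<s^2|z_A-\zeta|^2-|z_{K+1}-\zeta|^2\lesssim\delta.$$
As $s>1$, they lie in a bounded spherical shell of volume $O(\delta)$. Let $\mathcal Y$ be the set of $Z$ whose admissible $\zeta$ have positive measure. By Fubini's theorem, $|\mathcal Y|\gtrsim w^{K-d}$.

Place $\asymp n$ disjoint balls of radius $(R_0+1)n^{-1/d}$ near a nondegenerate point. Let $\mathscr E_j$ be the event that the $j$-th ball contains exactly $K+1$ samples and that, after rescaling and reordering, they form an element of $\mathcal Y$. As in Section 5, $\mathbb P(\mathscr E_j)\gtrsim w^{K-d}$, and $\mathscr E_j$ implies
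$$\sup_\Omega E^{\rm MLS}\gtrsim w^{-\ell\gamma}n^{-(k-m)/d}.$$
Each ball has probability $O(1/n)$. The multinomial formula therefore gives
$$\mathbb P(\mathscr E_i\cap\mathscr E_j)\le(1+C/n)\,\mathbb P(\mathscr E_i)\,\mathbb P(\mathscr E_j)\qquad(i\ne j).$$
By Chebyshev's inequality, the probability that no $\mathscr E_j$ occurs is $\lesssim(nw^{K-d})^{-1}+n^{-1}$. Take $w^{K-d}=\Lambda/n$ with $\Lambda$ large and fixed. With probability at least $1-C/\Lambda-C/n$,
$$\sup_\Omega E^{\rm MLS}\gtrsim(n/\Lambda)^{\gamma/\tau}\,n^{-(k-m)/d}.$$
For $E^{\rm LPR}$, and hence for $m=0$, use $K$ samples and $\mathcal Z_w$ in place of $\mathcal Y$. ∎

**Remark 3.** The extra loss for MLS derivatives does not come from the kinks of $h(x)$, since $h$ is smooth near the configurations of Lemma 6. A sample entering the window of a flat stencil changes the fit substantially once its weight reaches $\sigma^2$. This happens within a relative distance $\sigma^{2/\beta}$, so each derivative costs a factor $\sigma^{-2/\beta}$.

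## 7 Conclusion

Replacing the fill distance by the distance to the $K$-th neighbor removes the logarithm from the average error of MLS and introduces a power tail. For $K\ge2A-d-1$, that tail comes from stencils near a hyperplane, and its exponent is $(K-d)/\ell$. In this range each additional moment costs $\ell$ more neighbors, and no fixed $K$ recovers the fill-distance rate uniformly.

Differentiating the MLS function, rather than the local polynomial, multiplies the exponent of the uniform loss by $1+2m/\beta$. The order to which the weight vanishes at the edge of its support thus enters the convergence rate. The exact exponent for smaller stencils of degree at least three remains open, and Remark 2 shows that clusters of points play a role there.

## Appendix A: Proof of inequality (7)

Let $D_j=A_j-A_{j-1}=\binom{j+d-1}{d-1}$, so that $L=\sum_{j=2}^\ell D_j$. We must show that $\Gamma/L\le2\kappa/\ell$ for $d,\ell\ge2$ and $\kappa\ge1$.

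For $j\ge2$, the ratio $D_j/(d+1)$ increases with $d$, so $(d+1)/L$ is largest when $d=2$. Next, $D_j/(j+1)$ is nondecreasing in $j$, while $\min\{1,(\kappa-1)/(j-1)\}$ is nonincreasing. By Chebyshev's sum inequality with weights $j+1$, the rest of $\Gamma/L$ is also largest when $d=2$.

Let $d=2$. Then $D_j=j+1$ and $2L/\ell=\ell+3-4/\ell\ge\ell+1$. It suffices to prove $\Gamma\le(\ell+1)\kappa$. Both sides are affine between consecutive integers, so we may take $\kappa$ to be an integer. For $\kappa=1$ the claim is $3\le\ell+1$. For $\kappa\ge2$, put $i=j-1$. The term $(i+2)\min\{1,(\kappa-1)/i\}$ is at most $\kappa+1$, and it is at most $\kappa$ when $i\ge2\kappa-2$. Hence
$$\Gamma\le3+(\ell-1)\kappa+(2\kappa-3)=(\ell+1)\kappa.\qquad∎$$
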